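# The Exact Value of Factor-induced Constraints in Estimating Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the variables that generate spillovers have a latent factor structure, each factor induces a linear constraint on the spillover effects. Dong and Yao bounded the $L_2$ error of the LASSO under estimated constraints, and their bound deteriorates as the factors weaken. This paper determines how much the constraints are worth. With Gaussian loadings and shocks, the minimax squared error for $s$ nonzero effects among $N$ is $\sigma^2\tau$, where $\sigma^2$ is the error variance and
$$\sum_{j>s}\log(1+\tau k_j)=(2+o(1))\,s\log(N/s).$$
Here $k_1\ge k_2\ge\cdots$ are the eigenvalues of the covariance across time of one regressor, given the factors. The only growth condition is $N/s\to\infty$. The number, strength and dynamics of the factors are arbitrary, and the estimator attaining the bound needs none of them. Up to $s$ constraints have no first-order value, even when they are known exactly. Further constraints lower the leading constant, and then the rate itself. A convex estimator obtains part of this gain.

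**Keywords:** Factor analysis, Constrained estimation, Minimax error, Weak factors

**JEL:** C13, C23, C38, C55

## 1 Introduction

A spillover arises when the outcome of one unit responds to the actions of other units, as when the productivity of a firm depends on the research spending of its competitors. With $N$ potential sources and only $T$ periods, such effects can be estimated only under some restriction. A common one is that at most $s$ of them are nonzero, which leads to the LASSO of Tibshirani (1996); see Manresa (2013). Throughout, we write $L=s\log(N/s)$.

Dong and Yao, henceforth DY, observed that $r$ latent factors in the regressors imply $r$ linear constraints on the spillover effects. They imposed estimates of these constraints on the LASSO. For $r\le s$ factors of strength $\nu$, where $\nu=0$ means strong factors, their Theorem 2 gives a squared $L_2$ error of order¹
$$\frac{s\log N}{T}+\frac{N^{\nu}\sqrt{\log N}}{T}.\tag{1}$$
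Their case for the constraints rests on a comparison of upper bounds, so it leaves open how far the error can actually be reduced.

Most other work treats the factors as an obstacle. Kneip and Sarda (2011), Fan et al. (2020, 2024) and Babii et al. (2026) adjust for estimated factors. With strong factors, Fan et al. (2024) obtain the squared error $O_p(s\log N/T)$. Ćevid et al. (2020) and Kelner et al. (2024) transform the design before applying the LASSO. For a general Gaussian design, Verzelen (2012) obtains the order $\sigma^2L/(T\phi)$, where $\phi$ is the smallest $2s$-sparse eigenvalue of the covariance matrix. For a factor covariance $AA'+I$ with $r<2s$ we have $\phi=1$, so that bound shows no gain from these factors.

Sharp constants are known for isotropic Gaussian designs. The minimax error is $(2+o(1))\sigma^2L/T$ when $L=o(T)$, see Su and Candès (2016) and Guo et al. (2024). Reeves et al. (2019) show, for $s\le N^{1/2-\delta}$ and large $s/\sigma^2$, that a binary signal becomes recoverable at $T\log(1+s/\sigma^2)=2L$. Kotekal and Gao (2023) show that correlation can help in a sparse sequence model. We know of no earlier sharp result for a regression with a factor design.

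This paper gives matching upper and lower bounds for every number and strength of factors. Suppose, for example, that the $r$ factors all have strength $\nu$, the shocks are weakly dependent with unit variance, and $L+r=o(T)$. Then the minimax squared error is $\sigma^2x/T$, where
$$x+(r-s)_+\log(1+N^{-\nu}x)=(2+o(1))L.\tag{2}$$
If $r\le s$, the error is $2\sigma^2L/T$ for every $\nu$. This removes the second term of (1) and gives the first its optimal logarithm and constant. If $r>s$, the error can be much smaller. With $s=\sqrt N$ and $9s$ strong factors, it is smaller than both (1) and the factor-adjusted rate by a factor $N^{3/8+o(1)}$.

The sharp results assume Gaussian loadings and shocks that are independent across units. In this respect our assumptions are stronger than those of DY. On the other hand, we need no restricted eigenvalue condition, no stationarity, and no consistent estimator of the factors. We also give bounds for fixed loadings and for cross-correlated shocks.

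Section 2 sets up the model, and Section 3 constructs the estimators. Section 4 states the results, Section 5 evaluates them in two examples, and Section 6 concludes. The proofs are in the appendices.

¹ We read their bound as the solution of their inequality (A.6), which has the unsquared norm on the left and a positive $T_{n,2}$. The order of $T_{n,2}$ is the one stated in their discussion.

## 2 Spillovers and the Information in Factor-induced Constraints

Consider
$$y_t=\beta'x_t+\epsilon_t,\qquad x_t=Af_t+u_t,\qquad t=1,\dots,T,\tag{3}$$
or $Y=X\beta+\epsilon$ and $X=FA'+U$ in matrix form. The loading matrix $A$ is $N\times r$, and $\beta$ belongs to $\mathcal B_s=\{b\in\mathbb R^N:\|b\|_0\le s\}$. Only $(Y,X)$ is observed. As in Theorem 2 of DY, we omit additional controls. The coefficient of $f_t$ in the reduced form of (3) is $\psi=A'\beta$, and these $r$ equations are the factor-induced constraints.

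We condition on $F$ and regard the units as drawn at random. Let $\Theta$ be the covariance of a row of $A$, and $\Gamma$ the covariance of a column of $U$. Strength $\nu$ in the sense of DY corresponds to $\Theta=N^{-\nu}I_r$ with $F'F/T=I_r$. Each column of $X$ has the $T\times T$ covariance
$$K=F\Theta F'+\Gamma,$$
with eigenvalues $k_1\ge\dots\ge k_T\ge0$. Define
$$\mathcal I(\tau)=\sum_{j>s}\log(1+\tau k_j),\qquad D(\tau)=\sum_{j\ge1}\frac{\tau k_j}{1+\tau k_j}.\tag{4}$$
When $\operatorname{rank}K>s$, let $\tau_c$ be the unique solution of $\mathcal I(\tau_c)=cL$.

The following intuition is not used in the proofs. A signal of squared length $\sigma^2\tau$ conveys about $\frac12\log(1+\tau k_j)$ nats along the $j$th eigenvector of $K$. The $s$ strongest directions are spent on the $s$ unknown magnitudes. The other directions must identify the support, which takes about $L$ nats.

## 3 Estimation

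Let $\hat K=XX'/N$. Define $\hat{\mathcal I}$ and $\hat D$ as in (4), using the eigenvalues $\hat k_j$ of $\hat K$.

### 3.1 An Estimator that Uses All the Constraints

Fix $\eta\in(0,1)$ and put $\ell=s^{1/4}L^{3/4}$. Define $\hat\tau$ and $\hat m$ by
$$\hat{\mathcal I}(\hat\tau)=(2+\eta)L,\qquad \hat m=\frac{\hat D(\hat\tau)+\ell}{(1+\eta)\hat\tau}.$$
Let $R(b)=\|Y-Xb\|_2^2$. To each candidate $b\in\mathcal B_s$, assign
$$\rho(b)=\sup_{v\in\mathcal B_s}\Big\{\sum_{j\in\operatorname{supp}(b)}(b_j-v_j)^2-\frac{R(v)-R(b)}{\hat m}\Big\}\in[0,\infty].\tag{5}$$
Thus $\rho(b)$ is small when every competitor that differs much from $b$ on the support of $b$ fits much worse. The estimator $\hat\beta$ is the vector of smallest norm in $\mathbb R^N$ such that
$$\|\hat\beta-b\|_2^2\le\rho(b)\quad\text{for all }b\in\mathcal B_s.\tag{6}$$
It exists by Lemma 1 below. It uses $s$, but not $\sigma$, $r$, $\Theta$ or $\Gamma$. It is not known to be computable in polynomial time. Estimation through pairwise comparisons is an old idea, see Birgé (2006). Here the one-sided distance in (5) is what yields the sharp constant.

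### 3.2 LASSO under Weighted or Relaxed Constraints

A convex alternative is
$$\tilde\beta\in\arg\min_b\ \tfrac12(Y-Xb)'(I+\tau\hat K)^{-1}(Y-Xb)+\lambda\|b\|_1.\tag{7}$$
Let $\hat a_j$ be the $j$th right singular vector of $X$, and let $\hat\psi_j$ be the least squares coefficient of $Y$ on the estimated factor $X\hat a_j$. Up to an additive constant, the quadratic form in (7) equals
$$\sum_{j:\hat k_j>0}\frac{N\hat k_j}{1+\tau\hat k_j}(\hat\psi_j-\hat a_j'b)^2.$$
So each principal component supplies a constraint with a finite weight. Equality constraints give the leading components infinite weight, and factor adjustment gives them zero weight. The estimator (7) is the sparse part of the lava estimator of Chernozhukov et al. (2017). What is new here is its tuning and its error bound.

We also consider the constrained LASSO
$$\check\beta\in\arg\min_{b\in\mathcal C}\ \tfrac12\|Y-Xb\|_2^2+\lambda\|b\|_1,\tag{8}$$
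where $\mathcal C$ is a closed convex set that contains $\beta$ with probability approaching one (w.p.a.1). One choice is
$$\mathcal C=\{b:\|P_{\hat F}(Y-Xb)\|_2^2\le\sigma^2\hat r\log N\},$$
where $P_{\hat F}$ projects on any $\hat r$ factors estimated from $X$. Under Assumption 2 below, this set contains $\beta$ w.p.a.1 by Markov's inequality. With principal components and radius zero, it reduces to the equality constraints $\hat\psi=\hat A'b$.

## 4 Theoretical Results

For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the semidefinite order. For an index set $J$, the vector $v_J$ is $v$ with the other coordinates set to zero, and $X_J$ consists of the columns of $X$ in $J$.

All model parameters may depend on $N$, and limits are taken as $N/s\to\infty$ with $s\ge1$. The proofs apply to arbitrary sequences of parameters. Hence the results are uniform in $K$ and $\beta$, and they extend to random $F$ when the assumptions hold conditionally on $F$.

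**Assumption 1**

(i) *The columns of $U$ are i.i.d. $N(0,\Gamma)$.*

(ii) *The rows of $A$ are i.i.d. $N(0,\Theta)$ and independent of $U$.*

**Assumption 2** *The vector $\epsilon$ is independent of $(A,U)$, and $E\epsilon\epsilon'\preceq\sigma^2I$. For a fixed $C_0$ and every symmetric $Q$, $\operatorname{var}(\epsilon'Q\epsilon)\le C_0\sigma^4\|Q\|_F^2$.*

Assumption 1 places no restriction on $T$, $r$, $F$, $\Theta$ or $\Gamma$. The factors may have different strengths, may be too weak to detect, and may have trends or unit roots. Assumption 2 holds for linear processes with absolutely summable coefficients and centered i.i.d. innovations with four moments.

**Lemma 1** *For every data set and every $\hat m>0$, some vector satisfies (6).*

The next two theorems are the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\operatorname{rank}K>s$. For fixed $\eta\in(0,1)$, the estimator (6) satisfies*
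$$\sup_{\beta\in\mathcal B_s}P\Big(\|\hat\beta-\beta\|_2^2>\sigma^2\tau_{2(1+\eta)^3}\Big)\to0.$$

**Theorem 2** *Let Assumptions 1 and 2 hold with $\epsilon\sim N(0,\sigma^2I)$. For fixed $\eta\in(0,1)$ and any $\tau>0$ with $\mathcal I(\tau)\le(2-\eta)L$,*
$$\inf_{\hat b}\sup_{\beta\in\mathcal B_s}P\Big(\|\hat b-\beta\|_2^2>\sigma^2\tau\Big)\to1.$$
*The infimum is over all estimators, including those that know $F$, $A$, $U$ and $\sigma$.*

In probability, the minimax squared error therefore lies between $\sigma^2\tau_{2-\eta}$ and $\sigma^2\tau_{2+\eta}$ for every small $\eta$. If $\operatorname{rank}K\le s$, it is infinite.

To make this explicit, let $\theta_1\ge\dots\ge\theta_r$ be the $r$ largest eigenvalues of $F\Theta F'/T$, and consider the conditions
$$\operatorname{tr}\Gamma=T,\qquad\|\Gamma\|_2=O(1),\qquad L+r=o(T).\tag{9}$$

**Corollary 1** *Let (9) hold.*

(i) *For fixed $c>0$, $\tau_c=(1+o(1))x_c/T$, where $x_c$ solves*
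$$x+\sum_{s<i\le r}\log(1+\theta_ix)=cL.$$

(ii) *Under the assumptions of Theorem 2, suppose that $r\le s$. Every estimator has $\sup_\beta P(\|\hat b-\beta\|_2^2>(2-\eta)\sigma^2L/T)\to1$, even if it is given $A$ and $\psi$ exactly.*

(iii) *Under the same assumptions and for any $r$, this lower bound also holds for every estimator that is not given $\psi$ and uses $Y$ only through its residual on $F$.*

Part (i) gives (2). Since $|x_c-x_2|\le|c-2|L$, it determines the leading constant whenever $x_2$ is of order $L$. Part (ii) covers the range $r\le s$ assumed by DY, where even the infeasible constraints have no first-order minimax value. Part (iii) shows that ideal factor adjustment forgoes the entire gain.

The convex estimator (7) obeys a similar bound, with $D$ in place of $\mathcal I$.

**Theorem 3** *Let Assumptions 1 and 2 hold, and fix $\eta>0$. Let $\tau$ be non-random with $(2+\eta)L\le D(\tau)=O(L)$, and let $\lambda=\sigma D(\tau)/\sqrt{s\tau}$. Then*
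$$\|\tilde\beta-\beta\|_2^2\le(1+o_p(1))\sigma^2\tau.$$

Under (9) and for $x=O(L)$, the proof of Corollary 1 also gives
$$D(x/T)=(1+o(1))x+\sum_{i\le r}\frac{\theta_ix}{1+\theta_ix}.\tag{10}$$
Hence each factor with $\theta_ix\to\infty$ lowers the bound in Theorem 3 by about $\sigma^2/T$.

The last result relaxes Assumption 1.

**Proposition 1** *Fix $\eta\in(0,1)$.*

(i) *Let $A$ be any non-random matrix with $r=o(L)$. Let Assumption 1(i), Assumption 2 and (9) hold. If $\lambda=\sigma\sqrt{(2+\eta)T\log(N/s)}$, then*
$$\|\check\beta-\beta\|_2^2\le(2+\eta+o_p(1))\sigma^2L/T.$$

(ii) *Let $X=X_0+G$, where $G$ has i.i.d. $N(0,K)$ columns, $\operatorname{rank}K>s$, and $X_0$ is any matrix independent of $G$. Suppose $E[e^{v'\epsilon}\mid X]\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. Then, for an absolute constant $C$, any minimizer $\bar\beta$ of $R$ over $\mathcal B_s$ satisfies*
$$\|\bar\beta-\beta\|_2^2\le C\eta^{-1}\sigma^2\tau_{2+\eta/2}\quad\text{w.p.a.1}.$$

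Part (i) includes $r\le s$. In that range a constrained LASSO thus attains the optimal constant, whatever the strength of the factors. Part (ii) shows that the rate in Theorem 1 survives nonzero mean loadings, additional factors with fixed loadings, and Gaussian shocks with covariance $\Sigma_u\otimes\Gamma$ for any $\Sigma_u\succeq I$.

Removing the second term of (1) needs no Gaussian assumption. Suppose, as in the proof of DY, that $\lambda\ge\zeta\|X'\epsilon\|_\infty$ and that $\|X\delta\|_2^2\ge T\kappa^2\|\delta\|_2^2$ on their restricted set. On the event $\beta\in\mathcal C$, the textbook argument applied to (A.12) below gives
$$\|\check\beta-\beta\|_2\le\frac{(\zeta+1)\sqrt s\,\lambda}{\zeta\kappa^2T}.$$
This is at most their $T_{n,1}$. The loss from weak factors in (1) therefore comes from imposing the estimated constraints as equalities.

## 5 Numerical Illustration

This section evaluates the limits above; it reports no simulations. We assume (9) and $\theta_i=N^{-\nu}$.

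**Example 1:** Let $s=\sqrt N$ and $r=\mu s$ with $\mu$ fixed, so that $2L=s\log N$. Put $g=(\mu-1)_+(1/2-\nu)_+$. If $g<1$, then $x_2/(2L)\to1-g$. If $g>1$, then $x_c=N^{\nu+c/(2\mu-2)+o(1)}$ for $c$ near 2. So the rate changes at $g=1$.

Table 1: Minimax squared error divided by $2\sigma^2L/T$ in Example 1.

| | $r\le s$ | $r=2s$ | $r=4s$ | $r=9s$ |
|---|---|---|---|---|
| $\nu=0$ | $1$ | $1/2$ | $N^{-1/6}$ | $N^{-3/8}$ |
| $\nu=1/4$ | $1$ | $3/4$ | $1/4$ | $N^{-1/8}$ |
| $\nu=1/2$ | $1$ | $1$ | $1$ | $1$ |

Note: Constants are limits, and powers of $N$ are exact up to $N^{o(1)}$. For ideal factor adjustment, every entry is at least 1.

**Example 2:** Let $r=\mu L$ with $0<\mu<2$, and let $N^\nu=o(L)$. By (10), Theorem 3 applies with $\tau=(2-\mu+\eta)L/T$. The convex estimator therefore replaces the constant 2 by $2-\mu+\eta$. The minimax error is of smaller order still, namely $(e^{2/\mu}-1+o(1))\sigma^2N^\nu/T$.

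## 6 Conclusions

For Gaussian factor designs, the single equation $\mathcal I(\tau)=2s\log(N/s)$ determines the minimax error in estimating sparse spillovers. Weak factors need not cause any loss. The first $s$ factor-induced constraints bring no first-order gain, while further ones can change both the constant and the rate. We have not shown whether the full gain can be attained in polynomial time, or without knowledge of $s$. The sharp constant under non-Gaussian shocks is also not settled here.

## References

Achlioptas, D. and A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. *Proceedings of FOCS*, 793–802.

Babii, A., L. Barbaglia, E. Ghysels, and J. Striaukas (2026). Factor-augmented machine learning panel regressions. arXiv:2607.06368.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques 42*, 273–325.

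Ćevid, D., P. Bühlmann, and N. Meinshausen (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research 21*.

Chernozhukov, V., C. Hansen, and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. *The Annals of Statistics 45*, 39–76.

Dalalyan, A., M. Hebiri, and J. Lederer (2017). On the prediction performance of the Lasso. *Bernoulli 23*, 552–581.

Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 317–366.

Dong, H. and Q. Yao. Estimating spillovers under factor-induced constraints. Manuscript.

Fan, J., Y. Ke, and K. Wang (2020). Factor-adjusted regularized model selection. *Journal of Econometrics 216*, 71–85.

Fan, J., Z. Lou, and M. Yu (2024). Are latent factor regression and sparse regression adequate? *Journal of the American Statistical Association 119*, 1076–1088.

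Guo, Y., S. Ghosh, H. Weng, and A. Maleki (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae 22*, 77–108.

Kneip, A. and P. Sarda (2011). Factor models and variable selection in high-dimensional regression analysis. *The Annals of Statistics 39*, 2410–2447.

Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli 23*, 110–133.

Kotekal, S. and C. Gao (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Manresa, E. (2013). Estimating the structure of social interactions using panel data. Manuscript, CEMFI.

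Reeves, G., J. Xu, and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Sankar, A., D. Spielman, and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications 28*, 446–476.

Su, W. and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics 44*, 1038–1068.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B 58*, 267–288.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics 6*, 38–90.

## Appendix A Proofs of Main Results

Write $\|\cdot\|$ for $\|\cdot\|_2$, and let $S\supseteq\operatorname{supp}(\beta)$ have exactly $s$ elements. Empty products equal one, and $k_j=0$ for $j>T$. We use the elementary facts
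$$s=o(L),\qquad L^2/N=o(s),\qquad \binom Ns\le e^{L+s},\qquad D\le s+\mathcal I.$$
By concavity,
$$\mathcal I(c\tau)\le c\,\mathcal I(\tau)\ \text{ for }c\ge1,\qquad \mathcal I(c\tau)\ge c\,\mathcal I(\tau)\ \text{ for }0\le c\le1.\tag{A.1}$$

To *normalize at* a non-random $\tau$ means to replace $(Y,X,\beta)$ by $(Y/\sigma,\sqrt\tau X,\beta/(\sigma\sqrt\tau))$, so that $\sigma=\tau=1$. The estimators are equivariant under this change. We then write
$$M=I+K,\quad B=I-M^{-1},\quad d=\operatorname{tr}B=D(1),\quad Z=M^{-1/2}X,\quad e=M^{-1/2}\epsilon.$$
The columns of $Z$ are i.i.d. $N(0,B)$, and $0\preceq B\preceq I$. By Assumption 2, for non-random $0\preceq Q\preceq I$,
$$\epsilon'Q\epsilon\le\operatorname{tr}Q+O_p(\sqrt{\operatorname{tr}Q}),\qquad E\|Z_S'e\|^2\le sd,\qquad E\|Z_S'Be\|^2\le sd.\tag{A.2}$$
Lemmas 2 to 5 are stated and proved in Appendix B.

**Proof of Theorem 1:** Normalize at $\tau_{2+\eta/2}$, so that $\mathcal I(1)=(2+\eta/2)L$ and $d=O(L)$. For $b\in\mathcal B_s$, put
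$$\delta=\beta-b,\qquad x=\|\delta_S\|^2,\qquad \Delta=R(b)-R(\beta).$$

*Step 1: W.p.a.1, for all $b\in\mathcal B_s$,*
$$\|X\delta\|^2\ge\eta L\|\delta\|^2/4,\tag{A.3}$$
$$R(b)\ge\|e+Z\delta_S\|^2.\tag{A.4}$$

Fix a set $J$ of size $s$ and a constant $\omega\in(0,1)$. Consider all $b$ supported in $J$.

The vectors $\delta$ lie in a fixed subspace of dimension at most $s+1$. In an orthonormal basis of this subspace, $X$ has independent Gaussian columns with covariance $K$. By Lemma 4, Markov's inequality and (A.1), the probability that (A.3) fails for some such $b$ is at most
$$(3/\omega)^{s+1}\exp\{\eta L/8-(1-\omega)(1+\eta/4)L\}.$$

Next, $Y-Xb=w-Xb_{J\setminus S}$, where $w=Y-Xb_S=\epsilon+X\delta_S$. The vector $w$ lies in the span $V$ of $Y$ and the columns of $X_{J\cap S}$. This span is independent of $X_{J\setminus S}$, and $\dim V+|J\setminus S|\le s+1$. Also $w'M^{-1}w=\|e+Z\delta_S\|^2$. By Lemma 5 and (A.1), the probability that (A.4) fails for some such $b$ is at most
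$$C_\omega^{s+1}\exp\{-(1-\omega)^2(1+\eta/4)L\}.$$

If $\omega$ is small enough in terms of $\eta$, both bounds are $o(e^{-L-s})$. A union bound over $J$ completes the step.

*Step 2: W.p.a.1, for all $b\in\mathcal B_s$,*
$$\Delta\ge(d-\ell)x-(d+\ell/2).\tag{A.5}$$

By (A.4), $\Delta\ge\|Z\delta_S\|^2+2e'Z\delta_S-\epsilon'B\epsilon$. Lemma 2(ii) gives $\|Z\delta_S\|^2\ge(d-O_p(\sqrt{sL}))x$. By (A.2),
$$2|e'Z\delta_S|\le O_p(\sqrt{sL})(1+x),\qquad \epsilon'B\epsilon\le d+O_p(\sqrt L).$$
These $O_p$ terms do not depend on $b$, and $\sqrt{sL}=o(\ell)$. This proves (A.5).

*Step 3: W.p.a.1, for all $b\in\mathcal B_s$,*
$$\Delta\ge\eta Lx/8-50\eta^{-1}(d+\ell/2).\tag{A.6}$$

Since $I=B+M^{-1}$, we have $\epsilon'X\delta=(B\epsilon)'X\delta+e'Z\delta$. Given $\epsilon$, we can write $Z'e=\sqrt{e'Be}\,g$ with $g$ standard normal. Both $\|B\epsilon\|^2$ and $e'Be$ are at most $\epsilon'B\epsilon$.

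Since $\|\delta_{S^c}\|_1\le\sqrt s\|\delta\|$, Lemma 2(i) and (A.3) give $|g'\delta|\le2\sqrt L\|\delta\|\le4\eta^{-1/2}\|X\delta\|$ for all $b$, w.p.a.1. Therefore
$$2|\epsilon'X\delta|\le10\eta^{-1/2}\sqrt{\epsilon'B\epsilon}\,\|X\delta\|\le\tfrac12\|X\delta\|^2+50\eta^{-1}\epsilon'B\epsilon.$$
Now use $\Delta=\|X\delta\|^2+2\epsilon'X\delta$, (A.2) and (A.3).

*Step 4: Conclusion.* Average (A.5) and (A.6) with weights $1-\eta^2/50$ and $\eta^2/50$. Since $\ell=o(L)$ and $1-\eta^2/50\ge(1+\eta)^{-1}$, w.p.a.1 all $b\in\mathcal B_s$ satisfy
$$\Delta\ge\frac{d+2\ell}{1+\eta}\,x-(1+\eta)(d+\ell/2).\tag{A.7}$$

Apply Lemma 3 at $1$ and at $\tau_{2+2\eta}$. W.p.a.1, $1\le\hat\tau\le\tau_{2+2\eta}$ and $|\hat D(1)-d|\le\ell/2$. The function $\hat D(\tau)$ is increasing, and $(\hat D(\tau)+\ell)/\tau$ is decreasing. Hence
$$\frac{d+\ell/2}{(1+\eta)\hat\tau}\le\hat m\le\frac{d+2\ell}{1+\eta}.$$
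Together with (A.7), this gives $x-\Delta/\hat m\le(1+\eta)^2\hat\tau$ for all $b\in\mathcal B_s$. By (5), (6) and (A.1),
$$\|\hat\beta-\beta\|^2\le\rho(\beta)\le(1+\eta)^2\tau_{2+2\eta}\le\tau_{2(1+\eta)^3}.\qquad\blacksquare$$

**Proof of Theorem 2:** Normalize at $(1+\eta/4)\tau$. By (A.1), $\mathcal I(1)\le(2-\eta/2)L$, so $d=O(L)$. It suffices to find a prior on $\mathcal B_s$ under which $\|\hat b-\beta\|^2\ge1-o_p(1)$, uniformly over estimators.

Put $\omega=s/L\to0$. Under the prior $\pi$, the support $S$ is uniform among sets of size $s$. The nonzero coordinates are i.i.d. uniform on $[(1-\omega)/\sqrt s,1/\sqrt s]$. We show that a draw from the posterior shares only $o_p(s)$ coordinates with $\beta$.

*Step 1: A first moment bound.* Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, and let $p(y\mid X)=\int\phi_I(y-Xb)\,\pi(db)$. Since $p(\cdot\mid X)$ is the conditional density of $Y$,
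$$P\big(p(Y\mid X)\le e^{-\sqrt L}\phi_M(Y)\big)\le e^{-\sqrt L}.\tag{A.8}$$
This is a form of the planting argument of Achlioptas and Coja-Oghlan (2008).

For $J\subseteq S$ with $|J|=n=\alpha s$, define
$$M_J=I+(1-\alpha)K,\qquad\Sigma_J=M_J+X_JX_J'/s,$$
$$\Lambda_J=\int_{\operatorname{supp}(b)\cap S=J}\frac{\phi_I(Y-Xb)}{\phi_M(Y)}\,\pi(db).$$
Let $\mathcal G$ be generated by $(\beta,X_S,\epsilon)$. For $b$ in the domain of the integral, averaging over $X_{S^c}$ gives
$$E[\phi_I(Y-Xb)\mid\mathcal G]=\phi_{I+aK}(Y-Xb_J),$$
where $a=\|b_{S^c}\|^2\in[(1-\omega)^2(1-\alpha),1-\alpha]$. We have $I+aK\preceq M_J$, and their log determinants differ by at most $((1-\omega)^{-2}-1)d=O(s)$. So $\phi_{I+aK}\le e^{O(s)}\phi_{M_J}$ everywhere.

The prior probability that $J\subseteq\operatorname{supp}(b)$ is at most $(s/N)^n=e^{-\alpha L}$. Given the support, the density of the coordinates in $J$ is at most $(\sqrt{2\pi e}/\omega)^n=e^{o(L)}$ times the $N(0,I/s)$ density. Integrating, we get, uniformly in $J$,
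$$E[\Lambda_J\mid\mathcal G]\le e^{-\alpha L+o(L)}\,\phi_{\Sigma_J}(Y)/\phi_M(Y).\tag{A.9}$$

*Step 2: Uniformly in $J$, $Y'M^{-1}Y-Y'\Sigma_J^{-1}Y\le o_p(L)$.*

Condition on $\beta$. Let $w_J=Y-X\beta_J$, and let $P_J$ project on the columns of $M_J^{-1/2}X_J$. Then
$$Y'\Sigma_J^{-1}Y=\min_v\big\{\|M_J^{-1/2}(Y-X_Jv)\|^2+s\|v\|^2\big\}\ge w_J'M_J^{-1}w_J-\|P_JM_J^{-1/2}w_J\|^2.$$
The vector $w_J$ is independent of $X_J$. It is $N(0,I+a_JK)$, where $a_J=\|\beta_{S\setminus J}\|^2\in[(1-\omega)^2(1-\alpha),1-\alpha]$. So the last term is stochastically dominated by $\chi^2_s$.

Let $q_J=w_J'M_J^{-1}w_J-\|\epsilon\|^2$. In an eigenbasis of $K$,
$$q_J=\sum_i\Big\{\frac{(\epsilon_i+\sqrt{a_Jk_i}\,z_i)^2}{1+(1-\alpha)k_i}-\epsilon_i^2\Big\},$$
with independent standard normal $\epsilon_i$ and $z_i$. The matrix $Q$ of this quadratic form has $|\operatorname{tr}Q|\le2\omega d$, $\|Q\|\le1$ and $\|Q\|_F^2\le4d$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) states that
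$$P(|q_J-\operatorname{tr}Q|>t)\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\}.$$

Thus, for each fixed $\kappa>0$, both $|q_J|$ and the $\chi^2_s$ term exceed $\kappa L$ with probability $O(e^{-c_\kappa L})$. There are only $2^s=e^{o(L)}$ sets $J$. Since $Y'M^{-1}Y-w_J'M_J^{-1}w_J=q_\emptyset-q_J$, the claim follows.

*Step 3: Uniformly in nonempty $J$, $\log\det M-\log\det\Sigma_J\le\alpha\mathcal I(1)+o_p(L)$.*

Let $c_i=k_i/(1+(1-\alpha)k_i)$, which is nonincreasing in $i$, and let $H=\operatorname{diag}(\sqrt{c_i})$. In an eigenbasis of $K$, the left side equals
$$\sum_i\log(1+\alpha c_i)-\log\det(I+HGG'H/s),$$
where $G$ is a $T\times n$ standard Gaussian matrix. Split the sum into three parts.

- For $i>s$, concavity gives $\log(1+\alpha c_i)\le\alpha\log(1+k_i)$. These terms total at most $\alpha\mathcal I(1)$.
- For $n<i\le s$, each term is at most $-\log(1-\alpha)$. These terms total at most $-s(1-\alpha)\log(1-\alpha)\le s$.
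- Let $q$ be the number of $i\le n$ with $\alpha c_i\ge1$. The terms with $i\le n$ total at most $s\log2+\sum_{i\le q}\log(\alpha c_i)$.

For a positive semidefinite $W$, $\det(I+W)$ is at least any principal minor of $W$. Since $1/s=\alpha/n$,
$$\det(I+HGG'H/s)\ge\xi_J\prod_{i\le q}\alpha c_i,\qquad \xi_J=\det(G_qG_q'/n),$$
where $G_q$ consists of the first $q$ rows of $G$.

The variable $\xi_J$ is distributed as a product of independent variables $\chi^2_{n-i}/n$ for $0\le i<q$. We have $\sup_{j\ge1}E(\chi_j^2/j)^{-1/4}<\infty$ and $n^n/n!\le e^n$. Hence $E\xi_J^{-1/4}\le C^s$ and $P(\xi_J<e^{-\kappa L})\le C^se^{-\kappa L/4}$. A union bound over $J$ proves the claim.

*Step 4: Conclusion.* Fix $\kappa\in(0,1)$. By (A.9) and Steps 2 and 3,
$$\sum_{|J|\ge\kappa s}E[\Lambda_J\mid\mathcal G]\le\exp\{-\kappa\eta L/4+o_p(L)\}.$$
The posterior probability of $\{b:|\operatorname{supp}(b)\cap S|\ge\kappa s\}$ equals $\sum_{|J|\ge\kappa s}\Lambda_J\phi_M(Y)/p(Y\mid X)$. By the conditional Markov inequality and (A.8), it tends to zero in probability.

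Let $\mathcal D=(Y,A,U)$. The posterior given $\mathcal D$ is the posterior given $(Y,X)$. Let $\beta^*$ be a draw from it, conditionally independent of $\beta$. Since $0\le\beta'\beta^*\le|S\cap\operatorname{supp}(\beta^*)|/s$,
$$E\big\|E[\beta\beta'\mid\mathcal D]\big\|_F^2=E(\beta'\beta^*)^2\to0.\tag{A.10}$$
Write any estimator as $\hat b=\|\hat b\|u$, where $u$ is a $\mathcal D$-measurable unit vector. Then $E(u'\beta)^2\le E\|E[\beta\beta'\mid\mathcal D]\|_F\to0$. Therefore
$$\|\hat b-\beta\|^2\ge\|\beta\|^2-(u'\beta)^2\ge1-o_p(1),$$
uniformly over $\hat b$. ■

**Proof of Corollary 1:** Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$. Weyl's inequalities give
$$T\theta_i\le k_i\le T\theta_i+\|\Gamma\|\quad(i\le r),\qquad \gamma_i\le k_i\le\gamma_{i-r}\quad(i>r).$$

(i) Let $0<x=O(L)$. Replacing $k_i$ by $T\theta_i$ for $i\le r$ changes $\mathcal I(x/T)$ by $O(xr/T)=o(x)$. The eigenvalues with $i>\max(r,s)$ are bounded and sum to $T-O(r+s)$. Hence
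$$\mathcal I(x/T)=(1+o(1))x+\sum_{s<i\le r}\log(1+\theta_ix).$$
Evaluating this at $(1\pm\omega)x_c$, for fixed small $\omega>0$, proves (i). The same argument gives (10).

(ii) Append $n$ independent copies of the $r$ observations $A'\beta+N(0,\sigma^2I_r)$. These are observations from (3) whose factor values are the rows of $I_r$ and whose shocks are zero. The enlarged sample satisfies Assumption 1 with the same $r$ and the same $\operatorname{tr}\Gamma$. Since $r\le s$, it has $\mathcal I(\tau)\le\tau T$, where $T$ is the original sample size.

Take $\tau=(2-\eta)L/T$. Then (A.10) holds for every sequence $n=n(N)$, and hence uniformly in $n$. For fixed $N$, the infinite enlarged sample determines $\psi$ by the law of large numbers. By bounded martingale convergence, (A.10) also holds for the infinite sample. The last lines of the proof of Theorem 2 now apply to estimators that know $\psi$.

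(iii) Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the columns of $F$. Then $Q'Y=Q'U\beta+Q'\epsilon$. This model has $K=Q'\Gamma Q$, so $\mathcal I(\tau)\le\tau T$. Knowledge of the rest of $(A,U)$ does not change the posterior, and Theorem 2 applies. ■

**Proof of Theorem 3:** Normalize at $\tau$, so that $(2+\eta)L\le d=O(L)$ and $\lambda=d/\sqrt s$. Let $W$ be as in Lemma 3, and put $\Omega=(I+W)^{-1}$. The quadratic form in (7) is $(e-Z(b-\beta))'\Omega(e-Z(b-\beta))$. As in Su and Candès (2016), we compare $\tilde\beta$ with the solution of a reduced problem.

*Step 1: The reduced problem.* Let $b^o$ minimize $\frac12\|e-Z(b-\beta)\|^2+\lambda\|b\|_1$ over vectors supported in $S$. Put $\delta^o=b^o-\beta$ and $w=e-Z\delta^o$. Then $(Z'w)_S=\lambda z_S$, where $z$ is a subgradient of $\|\cdot\|_1$ at $b^o$. Hence
$$\|Z\delta^o\|^2\le(\|Z_S'e\|+\lambda\sqrt s)\|\delta^o\|.$$
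By (A.2) and Lemma 2(ii), $\|\delta^o\|\le1+o_p(1)$ and $\|Z\delta^o\|=O_p(\sqrt L)$.

The columns of $B^{1/2}Z$ are $N(0,B^2)$. So (A.2) and Lemma 2(ii) also give
$$w'Bw=e'Be-2e'BZ\delta^o+\|B^{1/2}Z\delta^o\|^2\le\operatorname{tr}(B-B^2)+\operatorname{tr}B^2+o_p(L)=d+o_p(L).$$
The vector $w$ is independent of $Z_{S^c}$, and $\sqrt{2dL/s}\le\lambda\sqrt{2/(2+\eta)}$. By Lemma 2(i), there is a constant $c=c(\eta)>0$ such that, w.p.a.1 and for all $h$,
$$w'Zh_{S^c}\le(1-c)\lambda\|h_{S^c}\|_1+o_p(L)\|h\|.\tag{A.11}$$

*Step 2: The full problem.* Let $h=\tilde\beta-b^o$. The first-order condition for $\tilde\beta$ gives
$$h'Z'\Omega(w-Zh)\ge\lambda(\|\tilde\beta\|_1-\|b^o\|_1)\ge w'Zh_S+\lambda\|h_{S^c}\|_1.$$
We have $E[\|We\|^2\mid X]\le\|W\|_F^2$. Lemma 3 therefore gives $\|\Omega-I\|=o_p(1)$ and
$$\|(\Omega-I)w\|\le\|\Omega\|\big(\|We\|+\|W\|\|Z\delta^o\|\big)=o_p(\sqrt L).$$
Combining these facts with (A.11), we obtain
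$$\tfrac12\|Zh\|^2+c\lambda\|h_{S^c}\|_1\le o_p(L)(1+\|h\|).$$
So $\|Zh\|\le o_p(\sqrt L)(1+\|h\|)$ and $\|h_{S^c}\|_1\le o_p(\sqrt s)(1+\|h\|)$. Lemma 2(ii) now gives $\sqrt d\|h\|\le o_p(\sqrt L)(1+\|h\|)$. Thus $\|h\|=o_p(1)$ and $\|\tilde\beta-\beta\|\le1+o_p(1)$. ■

**Proof of Proposition 1:** (i) Take $\sigma=1$ and $\delta=\check\beta-\beta$. When $\beta\in\mathcal C$, the first-order condition gives
$$\|X\delta\|^2-\epsilon'X\delta\le\lambda(\|\delta_S\|_1-\|\delta_{S^c}\|_1).\tag{A.12}$$
We split off a subspace of low dimension, in the spirit of Dalalyan et al. (2017). Let $P$ project on the columns of $F$, and let $V=(I-P)X=(I-P)U$. Since $E\|P\epsilon\|^2\le r$,
$$\|PX\delta\|^2-\epsilon'PX\delta\ge-\|P\epsilon\|^2/4=-o_p(L).$$

The columns of $V$ are i.i.d. $N(0,\Gamma_1)$, with $\|\Gamma_1\|=O(1)$ and $\operatorname{tr}\Gamma_1=(1-o(1))T$. By (A.2), $\epsilon'\Gamma_1\epsilon\le(1+o_p(1))T$. Apply Lemma 2(i) to $V'\epsilon$. For some $c=c(\eta)>0$, w.p.a.1,
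$$\|V\delta\|^2+c\lambda\|\delta_{S^c}\|_1\le(1+o_p(1))\lambda\sqrt s\|\delta\|+o_p(L).$$

If $\|\delta\|^2<L/T$, there is nothing to prove. Otherwise the last term is $o_p(1)\lambda\sqrt s\|\delta\|$, so $\|\delta_{S^c}\|_1\le O_p(\sqrt s)\|\delta\|$. Lemma 2(ii) then gives $\|V\delta\|^2\ge(1-o_p(1))T\|\delta\|^2$. Hence $\|\delta\|\le(1+o_p(1))\lambda\sqrt s/T$, which is the claim.

(ii) Normalize at $\tau_{2+\eta/2}$ and condition on $X_0$. Lemma 4 allows arbitrary means, so (A.3) still holds for $\delta=\beta-\bar\beta$.

Since $R(\bar\beta)\le R(\beta)$, we have $\|X\delta\|\le2\max_{|J|=s}\|P_J\epsilon\|$, where $P_J$ now projects on the span of $X\beta$ and the columns of $X_J$. The unit sphere of each span has a $1/2$-net of size at most $5^{s+1}$. The sub-Gaussian tail and a union bound give $\max_J\|P_J\epsilon\|^2\le12L$ w.p.a.1. The claim follows from (A.3). ■

## Appendix B Proofs of Lemmas

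**Proof of Lemma 1:** Use $v$ as a competitor of $b$ in (5), and $b$ as a competitor of $v$. The terms in $R$ cancel, so
$$\rho(b)+\rho(v)\ge\|b-v\|^2.$$
The rest is the classical argument behind the theorems of Jung and of Kirszbraun (1934). By compactness, it suffices to treat finitely many points $b_i$ with finite $\rho_i=\rho(b_i)$.

Let $z$ minimize $f(z)=\max_i(\|z-b_i\|^2-\rho_i)$. Since $0\in\partial f(z)$, we have $z=\sum_ip_ib_i$ for probability weights $p_i$ carried by the indices that attain the maximum. Then
$$f(z)=\sum_ip_i(\|z-b_i\|^2-\rho_i)=\tfrac12\sum_{i,j}p_ip_j\big(\|b_i-b_j\|^2-\rho_i-\rho_j\big)\le0.$$
The solution set of (6) is closed and convex, so its point of smallest norm is unique. This point is a semialgebraic function of $(Y,X,\hat m)$, and hence measurable. ■

**Lemma 2** *Let $S$ be a fixed set of size $s$.*

(i) *If $g\sim N(0,I_N)$, there is a variable $\xi\ge0$ with $E\xi\le3\sqrt s$ such that $|g'h|\le\xi\|h\|+\sqrt{2L/s}\,\|h_{S^c}\|_1$ for all $h$.*

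(ii) *If $Z$ has $N$ i.i.d. $N(0,B)$ columns with $\|B\|=O(1)$, then, uniformly in $h$,*
$$\big|\|Zh\|-\sqrt{\operatorname{tr}B}\,\|h\|\big|\le O_p(1)\big(\sqrt s\|h\|+\sqrt{L/s}\,\|h_{S^c}\|_1\big).$$

**Proof of Lemma 2:** For (i), put $t=\sqrt{2L/s}$ and $\xi=\|g_S\|+\{\sum_j(|g_j|-t)_+^2\}^{1/2}$. The inequality follows from Cauchy–Schwarz. The bound on $E\xi$ follows from $E(|g_j|-t)_+^2\le2e^{-t^2/2}=2s/N$.

For (ii), we use Theorem 11.1.5 of Vershynin (2018). If $G$ is a standard Gaussian matrix and $f$ is a seminorm with $f\le b\|\cdot\|$, then for any set $\mathcal U$,
$$E\sup_{h\in\mathcal U}|f(Gh)-Ef(Gh)|\le Cb\,E\sup_{h\in\mathcal U}|g'h|.$$
Take $f=\|B^{1/2}\cdot\|$ and $\mathcal U=\{h:\sqrt s\|h\|+\sqrt{L/s}\,\|h_{S^c}\|_1\le1\}$. By (i), the right side is bounded. Finally, the Gaussian Poincaré inequality gives $|E\|Zh\|-\sqrt{\operatorname{tr}B}\,\|h\||\le\|B\|^{1/2}\|h\|$. ■

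**Lemma 3** *Let Assumption 1 hold, and normalize at a non-random $\tau$ with $D(\tau)=O(L)$. Let $W=ZZ'/N-B$. Then $\|W\|=o_p(1)$. Moreover, $\|W\|_F^2$, $\hat D(1)-D(1)$ and $\hat{\mathcal I}(1)-\mathcal I(1)$ are all $o_p(s)$.*

**Proof of Lemma 3:** For Gaussian samples, Koltchinskii and Lounici (2017) show that $E\|W\|\le C(\sqrt{\|B\|d/N}+d/N)$. This tends to zero. Direct calculation gives
$$E\|W\|_F^2=(d^2+\operatorname{tr}B^2)/N=o(s),\qquad E(\operatorname{tr}QW)^2\le2d/N=o(1),$$
for every non-random symmetric $Q$ with $\|Q\|\le1$.

Now $I+\hat K=M^{1/2}(I+W)M^{1/2}$. On the event $\|W\|\le1/2$,
$$\hat D(1)-D(1)=\operatorname{tr}\{M^{-1}(I-(I+W)^{-1})\}=\operatorname{tr}(M^{-1}W)+O(\|W\|_F^2),$$
$$\log\det(I+\hat K)-\log\det M=\operatorname{tr}W+O(\|W\|_F^2).$$
Also $(1-\|W\|)M\preceq I+\hat K\preceq(1+\|W\|)M$. So the $s$ largest eigenvalues contribute $O(s\|W\|)=o_p(s)$ to the last difference. ■

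**Lemma 4** *Let $G$ have $q\ge1$ independent Gaussian columns with arbitrary means and a common covariance $\Xi$, whose eigenvalues are $\xi_1\ge\xi_2\ge\cdots$. For $\omega\in(0,1)$,*
$$E\exp\{-\lambda_{\min}(G'G)/2\}\le(3/\omega)^q\prod_{j\ge q}\big(1+(1-\omega)\xi_j\big)^{-1/2}.$$

**Proof of Lemma 4:** We reduce the problem to distances from subspaces, as in Sankar et al. (2006). For a unit vector $u$, let $\Pi_u$ project on the orthogonal complement of $\{Gv:v\perp u\}$. Take an $\omega$-net of the unit sphere of $\mathbb R^q$ with at most $(3/\omega)^q$ points.

If the unit vector $v$ attains $\lambda_{\min}(G'G)$, some $u$ in the net has $(u'v)^2\ge1-\omega$. Then
$$\|Gv\|^2\ge\|\Pi_uGv\|^2\ge(1-\omega)\|\Pi_uGu\|^2.$$
For fixed $u$, the vector $Gu$ is Gaussian with covariance $\Xi$ and is independent of $\Pi_u$. Whatever its mean, Gaussian integration gives
$$E\big[e^{-(1-\omega)\|\Pi_uGu\|^2/2}\mid\Pi_u\big]\le\det\big(I+(1-\omega)\Pi_u\Xi\Pi_u\big)^{-1/2}.$$
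The projection $\Pi_u$ has corank at most $q-1$. By interlacing, the $j$th eigenvalue of $\Pi_u\Xi\Pi_u$ is at least $\xi_{j+q-1}$. Summing over the net proves the lemma. ■

**Lemma 5** *Let $G$ have $q$ i.i.d. $N(0,K)$ columns, and let $V\subseteq\mathbb R^T$ be a fixed subspace of dimension $p$. For $\omega\in(0,1)$, there is a constant $C_\omega\ge1$, depending only on $\omega$, such that*
$$P\big(\exists w\in V,\ v\in\mathbb R^q:\ \|w-Gv\|^2<w'(I+K)^{-1}w\big)\le C_\omega^{p+q}\prod_{j\ge p+q}\big(1+(1-\omega)^2k_j\big)^{-1/2}.$$

**Proof of Lemma 5:** The event is empty if $p=0$ or $q=0$, and the bound is trivial if $p+q>T$. Otherwise write $G=K^{1/2}G_0$, with $G_0$ standard Gaussian. Let $M=I+K$ and $B=I-M^{-1}$. Expanding the squares shows that, for all $w$ and $z$,
$$\|w-K^{1/2}z\|^2-w'M^{-1}w=\|M^{1/2}z-B^{1/2}w\|^2-\|z\|^2.$$
Let $\Pi$ project on the orthogonal complement of $B^{1/2}V$. For $w\in V$, the right side is at least $z'Qz$, where $Q=M^{1/2}\Pi M^{1/2}-I$.

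The matrix $Q$ is non-random, and $Q\succeq-I$. It equals $K$ minus a positive semidefinite matrix of rank at most $p$. Hence its $j$th eigenvalue is at least $k_{j+p}$ for $j\le T-p$.

Put $z=G_0v$, and express $G_0$ in an eigenbasis of $Q$. This gives, for all $v$,
$$z'Qz\ge\|G_2v\|^2-\|G_1v\|^2.$$
Here $G_1$ is a $p\times q$ standard Gaussian matrix. The matrix $G_2$ is independent of $G_1$ and has i.i.d. $N(0,\operatorname{diag}(k_{p+1},\dots,k_T))$ columns. The event in the lemma thus implies $\lambda_{\min}(G_2'G_2)<\|G_1\|^2$. Its probability is at most
$$Ee^{(1-\omega)\|G_1\|^2/2}\cdot Ee^{-(1-\omega)\lambda_{\min}(G_2'G_2)/2}.$$

Let $t=(\|G_1\|-\sqrt p-\sqrt q)_+$. By Theorem II.13 of Davidson and Szarek (2001), $P(t>y)\le e^{-y^2/2}$ for $y>0$. Since
$$(1-\omega)\|G_1\|^2/2\le(1-\omega^2)t^2/2+(p+q)/\omega,$$
the first expectation is at most $\omega^{-2}e^{(p+q)/\omega}$. Lemma 4, applied to $\sqrt{1-\omega}\,G_2$, bounds the second by
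$$(3/\omega)^q\prod_{j\ge p+q}\big(1+(1-\omega)^2k_j\big)^{-1/2}.\qquad\blacksquare$$
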